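# Automatic Basis Selection for Factored MDPs with Max-norm Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for factored Markov decision processes (MDPs) approximate the optimal value function by a weighted sum of local basis functions, which a designer must supply. This paper shows that the choice of basis can be automated with a worst-case guarantee. Given only the MDP and an integer $w$, we solve one linear program, of polynomial size for each fixed $w$. Its solution competes *in max-norm* with every basis of induced width $w$ at once: if some such basis approximates the optimal value function within $\varepsilon$, our error is at most $36\cdot4^w\varepsilon/(1-\gamma)$ at every state. The factor is independent of the number of variables, actions and basis functions. Keeping only linearly many basis functions at most doubles the bound. In the default action model, we obtain a guarantee of the same kind for sparse networks of unbounded induced width, including grids and expanders. Finally, we prove that our factor $1/(1-\gamma)$ for values, and the resulting factor $1/(1-\gamma)^2$ for policies, are optimal for efficient planners under the randomized Exponential Time Hypothesis, even when the basis is given.

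## 1. Introduction

A system with $n$ binary components has $2^n$ states, but its dynamics often have a short description, because each component is directly affected by only a few others. *Factored MDPs* (Boutilier, Dearden, & Goldszmidt, 2000) capture this structure. Their optimal value functions need not share it, so planners use approximations.

Guestrin, Koller, Parr, and Venkataraman (2003) showed how to plan with weighted sums of local basis functions. They used variable elimination to compress exponentially many linear constraints into a linear program (LP) that is exponential only in the *induced width* of the basis. On this construction they built an approximate linear programming algorithm and a policy iteration algorithm with max-norm projection.

Their work leaves three questions. First, where does the basis come from? Their conclusions identify the lack of a general selection algorithm as a limitation of the approach. Second, if a basis contains a uniformly good approximation, will the planner find one? Their max-norm bounds refer to the errors that a run happens to incur, which need not be small when the basis is good. Third, what can be done when the induced width is large?

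Our main result answers the first two questions together. Let $\varepsilon_w$ be the smallest max-norm distance from the optimal value function $V^*$ to the span of *any* basis of induced width at most $w$. In time $n^{O(w+1)}$ times a polynomial in the input size, we compute an explicit factored value function $V$ with

$$0\le V(\mathbf x)-V^*(\mathbf x)\le \frac{36\cdot 4^w}{1-\gamma}\,\varepsilon_w\qquad\text{for every state }\mathbf x.$$

The algorithm needs no basis, elimination order or state distribution, and makes no mixing assumption. In particular, if $V^*$ has an unknown representation of bounded induced width, we solve the MDP exactly in polynomial time.

The algorithm offers the LP every local function as a candidate, and minimizes the average value plus a fixed multiple of the $\mathcal L_1$ norm of the weights. An average over $2^n$ states normally says little about the worst state. Here, however, every feasible solution lies above $V^*$, so its difference from the unknown good approximation is nearly nonnegative. We show that a nonnegative function with a small average cannot concentrate a large weight on a sparse network. The penalty then forces the solution to agree with the good approximation, up to a small *total* error in the weights.

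For the third question, we show that in the default action model of Guestrin et al. induced width can be replaced by ordinary width, which is at most the maximum degree of the network. We also prove lower bounds that match our dependence on the discount factor.

Section 2 defines the model, and Section 3 examines the two existing algorithms. Section 4 develops two facts about nonnegative functions, which Section 5 combines into the main theorem. Section 6 treats large induced width, Section 7 gives the lower bounds, and Section 8 discusses related work. Proofs appear in Appendix A.

## 2. Factored Markov Decision Processes

### 2.1 The Model

A state is a vector $\mathbf x\in\{-1,1\}^n$, with $n\ge 2$. Some examples use the values $0,1$ instead, and Section 5.3 covers larger domains. The actions are listed explicitly. Under action $a$, the next-step variables are drawn independently, and the distribution of $X_i'$ is a table indexed by a set $\mathit{Parents}_a(i)$ of current variables. The reward $R_a$ is a sum of tables, each indexed by a set of variables called its *scope*. All data are rational. The discount factor is $\gamma\in[0,1)$, and we write

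$$\tau=\frac1{1-\gamma}.$$

Let $P_aV(\mathbf x)$ be the expected value of $V$ at the next state. Define $\mathcal T_aV=R_a+\gamma P_aV$ and $\mathcal T^*V=\max_a\mathcal T_aV$. The operator $\mathcal T^*$ is monotone and is a $\gamma$-contraction in max-norm, with fixed point $V^*$. A policy is *greedy* for $V$ if it attains $\max_a\mathcal T_aV$ at each state. The *loss* of a policy $\pi$ with value function $V_\pi$ is $\|V^*-V_\pi\|_\infty$.

### 2.2 Bases and Cost Networks

A *basis* $H$ is a set of functions $h_j$ with scopes $C_j$. It always includes the constant function. The backprojection $P_ah_j$ has scope $\Gamma_a(C_j)$, where $\Gamma_a(S)=\bigcup_{i\in S}\mathit{Parents}_a(i)$.

**Definition 2.1** *The* cost network *$G_a(H)$ joins two variables if they lie in a common set $C_j$, a common set $\Gamma_a(C_j)$, or a common scope of $R_a$.*

*A graph has* width *at most $w$ if its vertices can be deleted one by one so that each has at most $w$ neighbors when deleted. It has* induced width *at most $w$ if this is possible when every deletion also joins the neighbors of the deleted vertex to one another. The width and induced width of $H$ are the largest ones among the graphs $G_a(H)$.* □

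These parameters are also called degeneracy and treewidth. Width never exceeds induced width, and a clique in a graph of width $w$ has at most $w+1$ vertices. Guestrin et al. make all of $C_j\cup\Gamma_a(C_j)$ a clique, so a basis of induced width $w$ in their sense has induced width at most $w$ in ours.

**Example 2.2** *In their* SysAdmin *problem, each variable records whether a machine works, failures spread between neighbors, and an action reboots at most one machine. Take the basis $H_1=\{1,x_1,\dots,x_n\}$. On a unidirectional ring, its induced width is 2. If every machine has at most $\Delta$ neighbors, its width is at most $\Delta^2$, although on a square grid its induced width has order $\sqrt n$.* □

Call $U$ a *supersolution* if $U\ge\mathcal T^*U$. We measure the quality of a basis by

$$\varepsilon(H)=\min_{U\in\operatorname{span}H}\|U-V^*\|_\infty,\qquad e(H)=\min_{\substack{U\in\operatorname{span}H\\ U\ge \mathcal T^*U}}\|U-V^*\|_\infty .$$

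## 3. Approximate Solution Algorithms

We first ask what the two existing algorithms guarantee when the basis is given.

### 3.1 Policy Iteration with Max-norm Projection

This algorithm starts from $V=0$. It repeatedly takes the greedy policy $\pi$ and replaces $V$ by a minimizer of $\|V-\mathcal T_\pi V\|_\infty$ over the span of $H$, where $\mathcal T_\pi$ uses action $\pi(\mathbf x)$ at $\mathbf x$. Its loss is not bounded by any multiple of $\varepsilon(H)$.

**Example 3.1** *Take states $x_1x_2\in\{0,1\}^2$, the basis $H_1$, and $\gamma=0.9$. States $10$ and $01$ are absorbing, with rewards $10$ and $0$. State $11$ has reward $55$ and moves to a uniformly random state. At $00$, one action has reward $-90$ and moves to $10$, while the other has reward $-11$ and moves to $01$. Then $V^*=100x_1$, so $\varepsilon(H_1)=0$, and the first action is optimal.*

*The initial greedy policy $\pi$ takes the second action. For every $V$ in the span, the residual $r=V-\mathcal T_\pi V$ satisfies*

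$$r(00)+r(11)+3.5\,r(01)-5.5\,r(10)=11.$$

*Hence $\|r\|_\infty\ge1$, with equality only when these four residuals are $1,1,1,-1$. The unique projection is therefore $V=-1+91x_1+11x_2$. It values the two actions at $-9$ and $-2$, so the algorithm converges to $\pi$, which loses $11$ at state $00$.* □

### 3.2 Approximate Linear Programming

Write $\mathbb Ef$ for the uniform average of $f$. Approximate linear programming (Schweitzer & Seidmann, 1985) with uniform state relevance weights minimizes $\mathbb EV$ over the supersolutions in the span of $H$. We use three standard facts; the second appears in de Farias and Van Roy (2003).

**Lemma 3.2** *(a) Every supersolution satisfies $V\ge V^*$. (b) $e(H)\le2\tau\varepsilon(H)$. (c) If $0\le V-V^*\le\eta$, then every greedy policy for $V$ has loss at most $\gamma\tau\eta$.*

**Proof:** See Appendix A.1. □

The usual conclusion is a bound on the average error. For factored bases, the bound extends to every state.

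**Theorem 3.3** *Suppose the variables can be colored with $c$ colors so that no scope of $H$ contains two variables of the same color. Then approximate linear programming with uniform weights returns $V$ with*

$$0\le V-V^*\le 2^c\,e(H)\le 2^{c+1}\tau\varepsilon(H).$$

**Proof:** See Appendix A.2. □

One color suffices for $H_1$, and $w+1$ colors suffice for any basis of width $w$. Thus the factored LP algorithm of Guestrin et al., with the weights used in their experiments, already has an *a priori* max-norm guarantee.

## 4. Nonnegative Factored Functions

To dispense with the designer, we would like to put every local function in the basis. Two obstacles arise. The cost network becomes complete, so variable elimination is exponential. The argument behind Theorem 3.3 also fails: the pairwise function $(\sum_ix_i)^2/n$ is nonnegative and has average $1$, but its maximum is $n$. We address these obstacles in turn.

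### 4.1 Constraints Without an Elimination Order

**Definition 4.1** *$\mathcal K_\ell$ is the set of sums of nonnegative functions, each depending on at most $\ell$ variables.* □

**Lemma 4.2** *Let $f$ be a sum of functions whose scopes are cliques of a graph of induced width at most $w$. If $f\ge0$, then $f\in\mathcal K_{w+1}$.*

**Proof:** See Appendix A.3. □

This is a form of the known exactness of the Sherali and Adams (1990) relaxation at bounded treewidth (Wainwright & Jordan, 2004). It is useful here because $\mathcal K_{w+1}$ does not depend on the graph.

### 4.2 Bounding Weights by an Average

Every function of the state has a unique expansion

$$f=\sum_S\hat f(S)\chi_S,\qquad \chi_S(\mathbf x)=\prod_{i\in S}x_i,\qquad \hat f(S)=\mathbb E[f\chi_S].$$

The *support* of $f$ is the family of nonempty $S$ with $\hat f(S)\ne0$. For a family $\Lambda$ of nonempty sets, put $\|f\|_\Lambda=\sum_{S\in\Lambda}|\hat f(S)|$. Write $\|f\|_F$ for this sum over all nonempty sets. Clearly $f\le\mathbb Ef+\|f\|_F$.

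**Definition 4.3** *A family of sets is* independent *if no nonempty subfamily has empty symmetric difference. A family is* $\kappa$-sparse *if it can be partitioned into at most $\kappa$ independent families.* □

**Lemma 4.4** *The nonempty cliques of a graph of width at most $w$ form a $2^w$-sparse family with at most $2^wn$ members.*

**Lemma 4.5** *Let $\Lambda$ be $\kappa$-sparse. For every function $f\ge0$ and every $\theta\in(0,1]$,*

$$\|f\|_\Lambda\le\frac{\kappa}{\theta}\,\mathbb Ef+\kappa\theta\,\|f\|_F.\tag{1}$$

**Proof:** For both lemmas, see Appendix A.4. □

Nothing is assumed about the support of $f$. For small $\theta$, the lemma says that weight on $\Lambda$ must be paid for, either by the average of $f$ or by a much larger weight outside $\Lambda$.

## 5. Basis Selection by Linear Programming

### 5.1 The Algorithm

Fix a level $\ell$ at least as large as every reward scope. The candidate basis functions are the $\chi_S$ with $S$ in

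$$\mathcal D_\ell=\{S:\ |S|\le\ell\ \text{ and }\ |\Gamma_a(S)|\le\ell\text{ for all }a\}.$$

For a penalty $\lambda>0$, consider the program

$$\begin{array}{ll}
\text{Variables:}& v_S\ (S\in\mathcal D_\ell),\ \text{ defining }V=\sum_Sv_S\chi_S;\\[2pt]
\text{Minimize:}& \mathbb EV+\lambda\|V\|_F=v_\emptyset+\lambda\sum_{S\ne\emptyset}|v_S|;\\[2pt]
\text{Subject to:}& V-\mathcal T_aV\in\mathcal K_\ell\quad\text{for every action }a.
\end{array}\tag{2}$$

To write (2) as an LP, introduce a variable $u_{a,\mathbf c}\ge0$ for each action $a$ and each assignment $\mathbf c$ to at most $\ell$ state variables. Require

$$V-\mathcal T_aV=\sum_{\mathbf c}u_{a,\mathbf c}\,\mathbb 1[\mathbf x\text{ agrees with }\mathbf c].$$

Every term on either side depends on at most $\ell$ variables, and its table is computable from the model. The identity therefore amounts to one linear equation for the coefficient of each $\chi_S$ with $|S|\le\ell$. Each absolute value takes one auxiliary variable. The LP can thus be built and solved in time $n^{O(\ell)}$ times a polynomial in the input size.

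Large constant functions are feasible. Every feasible $V$ is a supersolution, so the objective is at least $\mathbb EV^*$, and an optimum exists. Figure 1 gives the complete algorithm.

> **SelectBasis**$(P,R,\gamma,w,\ell)$
>
> **For** each $S\in\mathcal D_\ell$ and each action $a$, compute $P_a\chi_S$.
>
> **Let** $V$ be any optimal solution of (2) with $\lambda=4^{-w}/9$.
>
> **Let** $\widetilde V$ keep the constant term of $V$ and the $2^wn$ other terms of largest absolute weight (all of them, if there are fewer).
>
> **Return** $V$ and $\widetilde V$.

Figure 1: Planning without a given basis.

### 5.2 Error Analysis

The central step is that an optimum of (2) is close to every sparse feasible function that is close to $V^*$.

**Lemma 5.1** *Let $V$ be optimal for (2) with $\lambda=1/(9\kappa^2)$, where $\kappa\ge1$. Let $U$ be feasible for (2), with $\kappa$-sparse support and $U-V^*\le e$. Then*

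$$0\le V-V^*\le18\kappa^2e\qquad\text{and}\qquad\|V-U\|_F\le18\kappa^2e.$$

**Proof:** See Appendix A.5. □

By Lemmas 4.2 and 4.4, the best supersolution in any basis of small induced width can serve as $U$. This gives our main result.

**Theorem 5.2** *Run SelectBasis with $\ell=w+1$. Let $H$ be any basis of induced width at most $w$, and put*

$$\eta=18\cdot4^w\,e(H)\ \le\ 36\cdot4^w\,\tau\,\varepsilon(H).$$

*Then:*

1. *$0\le V-V^*\le\eta$ at every state;*
2. *every greedy policy for $V$ has loss at most $\gamma\tau\eta$;*
3. *$\widetilde V$ uses at most $2^wn+1$ basis functions, and $\|\widetilde V-V^*\|_\infty\le2\eta$.*

**Proof:** See Appendix A.6. □

The bound in terms of $e(H)$ has no horizon factor. Suppose a designer could try every basis of induced width $w$, with every choice of state relevance weights, and keep the best output of approximate linear programming. The single program (2) comes within a factor $18\cdot4^w$ of that designer's max-norm error.

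### 5.3 Scope of the Result

The selected basis has linear size and local scopes, but it need not itself have induced width $w$. This does not hinder its use, since a greedy action requires only one-step lookahead. Moreover, the requirement cannot be added.

**Proposition 5.3** *It is NP-hard to find a basis of induced width at most 1 whose error $\varepsilon(H)$ is within any fixed factor of the best such basis, even when $\gamma=0$.*

**Proof:** See Appendix A.7. □

A variable with at most $D$ values can be encoded by $b=\lceil\log_2D\rceil$ bits, with a surjective decoding map and with transitions that write one fixed code for each value. The bits of one variable are then correlated. Our arguments are unaffected, because they use only that $P_a\chi_S$ is computable and has scope $\Gamma_a(S)$. A basis of induced width $w$ becomes one of induced width less than $(w+1)b$, and Theorem 5.2 applies with this parameter.

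## 6. Networks of Large Induced Width

Induced width enters Theorem 5.2 only through Lemma 4.2. We can avoid that lemma under the assumption that Guestrin et al. use to represent policies as decision lists, namely that each action differs only locally from a default action.

**Definition 6.1** *A basis $H$ is* $t$-local*, for an integer $t\ge1$, if there are a default action $d$ and sets $Z_a$ of at most $t$ variables such that, for every $a$ and every $U\in\operatorname{span}H$, the bonus $\mathcal T_aU-\mathcal T_dU$ depends only on $Z_a$.* □

**Theorem 6.2** *Run SelectBasis with $\ell=(w+2)t$. Let $H$ be any $t$-local basis of width at most $w$, whatever its induced width. Then the three conclusions of Theorem 5.2 hold with*

$$\eta=72\cdot4^w\,(1+4^{w+1})^{w+1}\,\tau\,\varepsilon(H).$$

**Proof:** See Appendix A.8. □

In Example 2.2, the bonus for rebooting a machine depends only on that machine and its neighbors. The theorem therefore applies to SysAdmin on every network of bounded degree.

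The proof uses the fact that a good approximation nearly satisfies the Bellman *equation*, and not only the inequalities. This forces its residual under the default action to be close to a shallow decision tree, on whose leaves the constraints can be certified locally. The same fact shows that a very small $\varepsilon(H)$ is a strong assumption in this model.

## 7. Lower Bounds

For fixed $w$, Theorem 5.2 gives value error $O(\tau\varepsilon(H))$ and policy loss $O(\tau^2\varepsilon(H))$. With unlimited computation, the same basis yields value error $\varepsilon(H)$ and loss $O(\tau\varepsilon(H))$. We now show that efficient planners must pay the extra factor $\tau$.

Call a randomized planner *efficient* if it runs in time $\varphi(\tau)N^c$ on inputs of size $N$, for an arbitrary function $\varphi$ and a constant $c$. Its output, a value function or a policy, must be evaluable at any state within the same time. Its guarantee must hold with probability at least $2/3$.

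The *randomized Exponential Time Hypothesis* states that, for some $\delta>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\delta\nu})$.

**Theorem 7.1** *Assume this hypothesis. Even on deterministic factored MDPs for which $H_1=\{1,x_1,\dots,x_n\}$ has induced width 1:*

1. *no efficient planner guarantees $\|V-V^*\|_\infty\le g(\tau)\,\varepsilon(H_1)$ with $g(\tau)=o(\tau)$;*
2. *no efficient planner guarantees a policy of loss at most $g(\tau)\,\varepsilon(H_1)$ with $g(\tau)=o(\tau^2)$.*

**Proof:** See Appendix A.9. □

In the construction, the agent stores a candidate solution of a formula, pays for each change to it, and is audited continually. It can postpone a necessary change only briefly, so $V^*$ is within $O(1/\tau)$ of an additive function. An agent that never finds the solution keeps paying, and loses $\Omega(\tau)$.

## 8. Related Work

### 8.1 Approximate MDP Solutions

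De Farias and Van Roy (2003) bound the weighted $\mathcal L_1$ error of approximate linear programming by $2\tau\varepsilon(H)$. Their policy bound involves the state distribution of the resulting policy. Lakshminarayanan, Bhatnagar, and Szepesvári (2018) extend the weighted $\mathcal L_1$ analysis to relaxed constraints. Shariff and Szepesvári (2020) obtain policy guarantees by solving a new program at each visited state, given features and a small set of core states. For general features and sample access, efficient methods can be forced to amplify max-norm error by roughly the square root of the number of features (Lattimore, Szepesvári, & Weisz, 2020). Our bounds use the known model and the factored form to avoid any dependence on that number.

Kane, Liu, Lovett, and Mahajan (2022) prove hardness of reinforcement learning with linear value functions and general features. We borrow their idea of a value function that measures distance to a unique satisfying assignment. At bounded induced width the exactly representable case is easy, so Theorem 7.1 must instead locate how much approximation error makes it hard. Our audits use the binary form of the token ring of Dijkstra (1974).

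### 8.2 Basis Selection

Patrascu, Poupart, Schuurmans, Boutilier, and Guestrin (2002) grow factored bases greedily, and show that minimizing Bellman error is hard. The polynomial-time learner of Deng, Devic, and Juba (2022) is given both a basis and an elimination order. Fathi and Lee (2026) learn basis functions, with convergence in a weighted $\mathcal L_1$ norm when the full approximate LP can be solved.

The closest algorithm to ours is that of Petrik, Taylor, Parr, and Zilberstein (2010), who introduced $\mathcal L_1$ regularization into approximate linear programming. They use it to control the error from sampling constraints. Their bounds are in a weighted $\mathcal L_1$ norm, and they leave conditions for sparse solutions open. To our knowledge, no earlier polynomial-time method selects a basis that competes in max-norm with all bases of a given induced width.

Several of our tools are classical. Lemma 4.5 is a Riesz product argument, an elementary case of the phenomenon that Drury (1974) established for Sidon sets. It plays the role of the null space property in compressed sensing (Cohen, Dahmen, & DeVore, 2009), with Bellman inequalities in place of linear measurements. The induction in Appendix A.8 is modeled on the degree reduction argument of Nisan and Smolensky (see Buhrman & de Wolf, 2002).

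## 9. Conclusions

For each fixed induced width, one LP of polynomial size selects a factored basis and its weights. Its max-norm error is within a constant factor of the best that approximate linear programming could achieve with any basis of that induced width. The dependence on the horizon is optimal under a standard complexity assumption. With local default actions, sparsity of the network is enough.

Our guarantees are relative to the best factored approximation, which may itself be poor, and we have not tested the algorithm experimentally. The running time has the factor $n^{O(w+1)}$, whereas a known basis requires only $2^{O(w)}$ times a polynomial. We do not know whether this gap, or the factor $4^w$ in the error, is necessary. Selecting rule-based basis functions with long contexts also remains open.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

(a) By monotonicity, $V\ge(\mathcal T^*)^kV$ for all $k$, and the right side tends to $V^*$.

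(b) Let $U$ attain $\varepsilon=\varepsilon(H)$. Then $\mathcal T^*U\le V^*+\gamma\varepsilon\le U+(1+\gamma)\varepsilon$. Since $\mathcal T^*(U+c)=\mathcal T^*U+\gamma c$ for constants $c$, the function $U+(1+\gamma)\tau\varepsilon$ is a supersolution. Its error is at most $\varepsilon+(1+\gamma)\tau\varepsilon=2\tau\varepsilon$.

(c) For a greedy policy $\pi$,

$$\mathcal T_\pi V^*\ge\mathcal T_\pi V-\gamma\eta=\mathcal T^*V-\gamma\eta\ge V^*-\gamma\eta.$$

Iterating $\mathcal T_\pi$ gives $V_\pi\ge V^*-\gamma\tau\eta$. □

### A.2 Proof of Theorem 3.3

Let $U$ attain $e=e(H)$, and put $f=V-U+e$. Then $0\le V-V^*\le f$. Optimality of $V$ gives $\mathbb Ef\le e$.

Each set in the support of $f$ contains at most one variable of each color. Hence $f(\mathbf y,\mathbf z)$ is affine in the variables $\mathbf y$ of one color when the other variables $\mathbf z$ are fixed. By nonnegativity,

$$f(\mathbf y,\mathbf z)\le f(\mathbf y,\mathbf z)+f(-\mathbf y,\mathbf z)=2\,\mathbb E_{\mathbf y'}f(\mathbf y',\mathbf z).$$

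The averaged function is again nonnegative and affine in each remaining color. Repeating for all colors gives $f\le2^c\,\mathbb Ef\le2^ce$. □

### A.3 Proof of Lemma 4.2

Let $i$ be the first vertex in a deletion order witnessing induced width at most $w$. Let $g$ be the sum of the terms whose scopes contain $i$. Then

$$f=\bigl(g-\min_{x_i}g\bigr)+\min_{x_i}f.$$

The first summand is nonnegative and depends on at most $w+1$ variables. The second is nonnegative, and is the sum of the other terms and $\min_{x_i}g$. Their scopes are cliques once $i$ is deleted and its neighbors are joined. Continue by induction until a nonnegative constant remains. □

### A.4 Proofs of Lemmas 4.4 and 4.5

For Lemma 4.4, fix a deletion order witnessing the width, and call the earliest vertex of a clique its *anchor*. Each vertex anchors at most $2^w$ cliques, which gives the count. Number the cliques at each anchor, and let the $j$th family contain the $j$th clique of every anchor that has one. Within a family, the anchors are distinct. In any nonempty subfamily, the earliest anchor therefore lies in exactly one member, so the symmetric difference is nonempty.

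For Lemma 4.5, let $I$ be one of the independent families. For $S\in I$, choose $s_S\in\{-1,1\}$ with $s_S\hat f(S)=|\hat f(S)|$. The function $\rho=\prod_{S\in I}(1-\theta s_S\chi_S)$ is nonnegative. Writing $\triangle J$ for the symmetric difference of a subfamily $J$, we have

$$0\le\mathbb E[f\rho]=\sum_{J\subseteq I}(-\theta)^{|J|}\Bigl(\prod_{S\in J}s_S\Bigr)\hat f(\triangle J).$$

By independence, the sets $\triangle J$ are distinct, and are nonempty when $J\neq\emptyset$. The terms with $|J|\ge2$ thus contribute at most $\theta^2\|f\|_F$, and

$$0\le\mathbb Ef-\theta\|f\|_I+\theta^2\|f\|_F.$$

Divide by $\theta$ and sum over the families. □

### A.5 Proof of Lemma 5.1

Put $f=V-U+e$. Since $V$ is a supersolution and $U-e\le V^*$,

$$0\le V-V^*\le f.$$

Let $\Lambda$ be the support of $U$. For $S\in\Lambda$, we have $|\hat V(S)|\ge|\hat U(S)|-|\hat f(S)|$. For nonempty $S\notin\Lambda$, we have $\hat V(S)=\hat f(S)$. Summing, and applying (1) with $\theta=1/(4\kappa)$, gives

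$$\|V\|_F-\|U\|_F\ \ge\ \|f\|_F-2\|f\|_\Lambda\ \ge\ \tfrac12\|f\|_F-8\kappa^2\,\mathbb Ef.$$

Since $V$ is optimal and $U$ is feasible,

$$0\ \ge\ (\mathbb Ef-e)+\lambda\bigl(\|V\|_F-\|U\|_F\bigr)\ \ge\ \frac{\mathbb Ef}{9}+\frac{\|f\|_F}{18\kappa^2}-e.$$

As $\mathbb Ef\ge0$, it follows that $\mathbb Ef+\|f\|_F\le18\kappa^2e$. The left side bounds both the maximum of $f$ and $\|V-U\|_F=\|f\|_F$. □

### A.6 Proof of Theorem 5.2

Let $U$ attain $e(H)$, and let $\Lambda$ be its support. Each $S\in\Lambda$ lies in some scope $C_j$. Hence $S$ and $\Gamma_a(S)$ are cliques of $G_a(H)$ for every $a$, and $S\in\mathcal D_{w+1}$. By Lemma 4.4, $\Lambda$ is $2^w$-sparse and $|\Lambda|\le2^wn$.

Each function $U-\mathcal T_aU$ is nonnegative, and is a sum of terms whose scopes are cliques of $G_a(H)$. By Lemma 4.2, $U$ is feasible for (2). Lemma 5.1 with $\kappa=2^w$ gives part 1, and Lemma 3.2(c) gives part 2.

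The truncation discards the smallest weights and keeps at least $|\Lambda|$ nonconstant terms, unless it keeps everything. Therefore

$$\|V-\widetilde V\|_\infty\le\sum_{S\notin\Lambda,\ S\ne\emptyset}|\hat V(S)|\le\|V-U\|_F\le\eta,$$

which gives part 3. □

### A.7 Proof of Proposition 5.3

Minimum hitting set is NP-hard to approximate within any constant factor (Dinur & Steurer, 2014). We may assume that all sets have at least three elements, since smaller sets can be hit beforehand with at most twice the optimal number of elements.

Introduce a variable for each element and an action $a$ for each set $S_a$. Let $\gamma=0$ and $R_a=\sum_ix_i$, so that $V^*=\sum_ix_i$. Choose the sets $\mathit{Parents}_a(i)$, for $i\in S_a$, to be the edges of a cycle on $S_a$. The other variables have no parents under $a$.

Let $O$ be the set of variables absent from the scopes of a basis $H$. Then $\varepsilon(H)\ge|O|$. If $H$ has induced width at most 1, its cost networks are acyclic, so $O$ hits every $S_a$. Conversely, for any hitting set $O$, the basis $\{1\}\cup\{x_i:i\notin O\}$ has induced width at most 1 and error $|O|$. □

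### A.8 Proof of Theorem 6.2

Let $G=G_d(H)$, $\kappa=2^w$ and $\sigma=4\kappa^2=4^{w+1}$. If $g$ is supported on cliques of $G$ and $M$ is a constant, then

$$\|g-M\|_\infty\le\beta\quad\Longrightarrow\quad\|g\|_F\le\sigma\beta.\tag{3}$$

Indeed, both functions $\beta\pm(g-M)$ are nonnegative, and one has average at most $\beta$. Applying (1) to it with $\theta=1/(2\kappa)$ gives $\|g\|_F\le2\kappa^2\beta+\frac12\|g\|_F$.

**Claim.** *Let $B$ be supported on cliques of $G$ of size at most $r$. Let each function $\delta_a$ depend on at most $t$ variables, and suppose $\|B-\max_a\delta_a\|_\infty\le\beta$. Then, for every $a$,*

$$B-\delta_a+c_r\beta\in\mathcal K_{(r+1)t},\qquad\text{where } c_r=2(1+\sigma)^r-1.$$

We use induction on $r$. If $r=0$, then $B$ is constant, and $B-\delta_a+\beta$ is a nonnegative function of at most $t$ variables.

Let $r\ge1$. Choose an action $b$ and a state $\mathbf x^*$ that jointly maximize $\delta_b(\mathbf x^*)$. Let $M$ be this maximum and $Z$ the scope of $\delta_b$. After fixing the variables in $Z$ as in $\mathbf x^*$, the function $\max_a\delta_a$ is identically $M$. The corresponding restriction of $B$ is thus within $\beta$ of $M$, and it is still supported on cliques.

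Let $E$ be the sum of the terms $\hat B(S)\chi_S$ with $|S|=r$ and $S\cap Z=\emptyset$. The restriction leaves these coefficients unchanged, because $B$ has no larger terms. By (3), $\|E\|_F\le\sigma\beta$. Each function $|\hat E(S)|+\hat E(S)\chi_S$ is nonnegative, so

$$E+\sigma\beta\in\mathcal K_r.\tag{4}$$

The function $B'=B-E$ is within $(1+\sigma)\beta$ of $\max_a\delta_a$, and each of its terms of size $r$ meets $Z$. Hence, for *every* assignment $\mathbf z$ to $Z$, the restriction $B'|_{\mathbf z}$ is supported on cliques of size at most $r-1$. By induction,

$$B'|_{\mathbf z}-\delta_a|_{\mathbf z}+c_{r-1}(1+\sigma)\beta\in\mathcal K_{rt}.$$

Multiply by the indicator of $\mathbf z$, which enlarges each scope by at most $t$, and sum over $\mathbf z$. Adding (4) proves the claim, since $c_{r-1}(1+\sigma)+\sigma=c_r$.

Now let $U$ attain $\varepsilon=\varepsilon(H)$. Put $B=U-\mathcal T_dU$ and $\delta_a=\mathcal T_aU-\mathcal T_dU$. Then $B-\max_a\delta_a=U-\mathcal T^*U$ has max-norm at most $2\varepsilon$. Apply the claim with $r=w+1$ and $\beta=2\varepsilon$, and set $U'=U+2c_{w+1}\tau\varepsilon$. We obtain

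$$U'-\mathcal T_aU'=B-\delta_a+2c_{w+1}\varepsilon\in\mathcal K_\ell.$$

As in Appendix A.6, the support of $U'$ lies in $\mathcal D_{w+1}\subseteq\mathcal D_\ell$, is $2^w$-sparse, and has at most $2^wn$ members. These facts use only the width of $H$. So $U'$ is feasible, and

$$U'-V^*\le\varepsilon+2c_{w+1}\tau\varepsilon\le4(1+\sigma)^{w+1}\tau\varepsilon.$$

Lemma 5.1 now gives the three conclusions as before. □

### A.9 Proof of Theorem 7.1

Calabro, Impagliazzo, Kabanets, and Paturi (2008) proved that the hypothesis fails if, for every $\delta>0$, 3-SAT restricted to formulas with at most one solution has a randomized $O(2^{\delta\nu})$ algorithm. We construct such algorithms from either kind of planner.

**The MDP.** Fix $s\ge4$, and split the $\nu$ variables of the formula into $s$ nearly equal groups. Create a *block* for each of the $L=\binom s3$ triples of groups. The *values* of a block are the assignments to its three groups that satisfy all clauses contained in them. A block has at most $q=2^{3\lceil\nu/s\rceil}$ values. Values of two blocks are *compatible* if they agree on shared groups. Every clause lies in some block, so solutions of the formula correspond exactly to pairwise compatible choices of one value per block. If some pair of blocks has no compatible values, reject the formula.

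Number the pairs of blocks $p=1,\dots,m$, where $m=\binom L2$. The state has a $0/1$ variable $y_{i,u}$ for each value $u$ of each block $i$, and further bits $z_1,\dots,z_m$. Pair $1$ is *enabled* if $z_1=z_m$, and pair $p>1$ is enabled if $z_p\ne z_{p-1}$. Some pair is enabled in every state.

There is one action for each pair $p=\{i,j\}$ and compatible values $u,v$ of its blocks. It *writes* $u$ to block $i$, setting $y_{i,u}=1$ and clearing the other bits of that block. It likewise writes $v$ to block $j$, flips $z_p$, and changes nothing else. Its cost, the negative of its reward, is evaluated in the current state and equals

$$(1-y_{i,u})+(1-y_{j,v})+\mathbb 1[p\text{ is not enabled}].$$

Each variable has no parent or is its own only parent. Each cost network of $H_1$ therefore has just one edge, from the last reward term, and has induced width 1.

**Free windows.** Put $W=m^2$. We claim that any $W$ consecutive steps of zero cost write a solution.

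Such steps use only enabled pairs. Using a pair disables it until its cyclic predecessor is used. If $n_p$ counts the uses of pair $p$ in the window, then $n_p\le n_{p-1}+1$ cyclically. If some $n_p$ were zero, the total would be at most $m(m-1)/2<W$. So every pair is used.

After $u$ is written to block $i$, the next zero-cost action on that block must also write $u$. The window thus writes a single value to each block, and these values are pairwise compatible. This proves the claim.

**The approximation error.** Suppose the formula has a unique solution $(u_1^*,\dots,u_L^*)$, and put

$$D(\mathbf x)=\sum_i(1-y_{i,u_i^*})\le L.$$

The policy that always uses an enabled pair with the solution's values has total cost at most $D(\mathbf x)$.

Conversely, split the first $LW$ steps of any trajectory from $\mathbf x$ into $L$ windows of length $W$. If none is free, the total cost is at least $L\ge D(\mathbf x)$. If one is free, then every $u_i^*$ is written during these steps. For each block with $y_{i,u_i^*}=0$ initially, the first such write costs 1 on account of that block. In both cases, these steps cost at least $D(\mathbf x)$ before discounting. Hence $\gamma^{LW}D\le-V^*\le D$. With $K=L^2W$, this gives

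$$\varepsilon(H_1)\le\|V^*+D\|_\infty\le K/\tau.$$

**Part 1.** Choose an integer $\tau$ with $(g(\tau)+1)K/\tau<1/4$. The planner's output then satisfies $\|V+D\|_\infty<1/4$. Starting from the all-zero state, setting the single bit $y_{i,u}$ raises $V$ by more than $1/2$ exactly when $u=u_i^*$. At most $Lq+1$ evaluations recover the solution.

**Part 2.** Choose a multiple $\tau$ of $W$ with $g(\tau)K/\tau<\tau/(4W)$. Simulate the output policy for $\tau$ steps from the all-ones state, where $V^*=0$. Suppose none of the $\tau/W$ consecutive windows is free. Since $\gamma^\tau\ge1/4$, the discounted cost is then at least $\tau/(4W)$, which contradicts the guarantee. So some window is free, and it reveals the solution.

In both parts, we accept only after checking the recovered assignment, so unsatisfiable formulas are always rejected. The numbers $L$, $W$ and $\tau$ depend only on $s$ and $g$. For fixed $s$, the total time is thus $q^{c'}\operatorname{poly}(\nu)$, with $c'$ independent of $s$. Taking $s$ large gives time $O(2^{\delta\nu})$ for any prescribed $\delta>0$. □

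## References

Boutilier, C., Dearden, R., & Goldszmidt, M. (2000). Stochastic dynamic programming with factored representations. *Artificial Intelligence*, *121*, 49–107.

Buhrman, H., & de Wolf, R. (2002). Complexity measures and decision tree complexity: A survey. *Theoretical Computer Science*, *288*, 21–43.

Calabro, C., Impagliazzo, R., Kabanets, V., & Paturi, R. (2008). The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *Journal of Computer and System Sciences*, *74*, 386–393.

Cohen, A., Dahmen, W., & DeVore, R. (2009). Compressed sensing and best k-term approximation. *Journal of the AMS*, *22*, 211–231.

de Farias, D. P., & Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research*, *51*, 850–865.

Deng, Z., Devic, S., & Juba, B. (2022). Polynomial time reinforcement learning in factored state MDPs with linear value functions. In *Proc. AISTATS*.

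Dijkstra, E. W. (1974). Self-stabilizing systems in spite of distributed control. *Communications of the ACM*, *17*, 643–644.

Dinur, I., & Steurer, D. (2014). Analytical approach to parallel repetition. In *Proc. STOC*.

Drury, S. W. (1974). The Fatou–Zygmund property for Sidon sets. *Bulletin of the AMS*, *80*, 535–538.

Fathi, M., & Lee, C.-G. (2026). Approximate dynamic programming with basis function learning. arXiv:2611.24737.

Guestrin, C., Koller, D., Parr, R., & Venkataraman, S. (2003). Efficient solution algorithms for factored MDPs. *Journal of Artificial Intelligence Research*, *19*, 399–468. arXiv:1106.1822.

Kane, D., Liu, S., Lovett, S., & Mahajan, G. (2022). Computational-statistical gap in reinforcement learning. In *Proc. COLT*.

Lakshminarayanan, C., Bhatnagar, S., & Szepesvári, C. (2018). A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control*, *63*. arXiv:1704.02544.

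Lattimore, T., Szepesvári, C., & Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. In *Proc. ICML*.

Patrascu, R., Poupart, P., Schuurmans, D., Boutilier, C., & Guestrin, C. (2002). Greedy linear value-approximation for factored Markov decision processes. In *Proc. AAAI*.

Petrik, M., Taylor, G., Parr, R., & Zilberstein, S. (2010). Feature selection using regularization in approximate linear programs for Markov decision processes. In *Proc. ICML*. arXiv:1005.1860.

Schweitzer, P., & Seidmann, A. (1985). Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, *110*, 568–582.

Shariff, R., & Szepesvári, C. (2020). Efficient planning in large MDPs with weak linear function approximation. In *Proc. NeurIPS*. arXiv:2007.06184.

Sherali, H. D., & Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, *3*, 411–430.

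Wainwright, M. J., & Jordan, M. I. (2004). Treewidth-based conditions for exactness of the Sherali–Adams and Lasserre relaxations. Tech. rep. 671, University of California, Berkeley.
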